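\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Acyclic Measurability Constraints and the Capacity of Nonmeasurable Distributed Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many users each observe some of finitely many independent random states. They choose actions in Borel spaces to maximize a common bounded measurable utility. This paper asks when nonmeasurable decision rules can guarantee more than measurable ones. When all action spaces are infinite, there is no advantage, for all state spaces and utilities, if and only if the observation sets form a $\beta$-acyclic hypergraph and those of the users with uncountably many actions are nested. Otherwise there is a system in which a nonmeasurable rule surely earns $1$ while measurable rules earn at most $\epsilon$ on average. When all action spaces are finite there is never an advantage. The positive results extend the capacity theorem for opportunistic scheduling with i.i.d. states, in the sense of outer probability, to distributed causal policies that need not be measurable. These are theorems of ZFC about arbitrary measurable state spaces. If the state spaces must be Borel, existence of an advantage is independent of ZFC. Its absence from all systems with $n\geq 2$ Borel states implies $2^{\aleph_0}\geq\aleph_n$ and is consistent with equality.
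\end{abstract}

\section{Introduction}

Let $S_1,S_2,S_3$ be independent random elements. Three users each observe a different pair of them and choose an integer. A bounded measurable function of the states and the integers determines a common reward. Can the users guarantee a larger reward by making their choices in a nonmeasurable way? Does the answer change if each user observes only one state, or chooses a bit, or chooses a real number?

The general question concerns the measurability constraints studied by Neely \cite{neely}. Fix finite sets $J$ (the \emph{sources}) and $K$ (the \emph{users}). Source $j$ produces a state $S_j$ from an arbitrary probability space $(\Omega_j,\script{F}_j,\lambda_j)$, independently of the other sources. User $k$ observes the sources in a set $J_k\subseteq J$ and chooses an action $X_k$ in a Borel space $A_k$. The constraint
\begin{equation}\label{eq:constraint}
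X_k \mbox{ is $\sigma(\cup_{j\in J_k}\sigma(S_j))$-measurable}\quad\forall k\in K
\end{equation}
makes two demands: $X_k$ must be a function of what user $k$ observes, and this function must be measurable. This paper asks for which sets $(J_k)_{k\in K}$ the second demand has a cost.

For $I\subseteq J$ write $\Omega_I=\times_{j\in I}\Omega_j$ and $s_I=(s_j)_{j\in I}$. Put $\lambda=\otimes_{j\in J}\lambda_j$ and $A=\times_{k\in K}A_k$. A \emph{rule} is a collection $f$ of arbitrary functions $f_k:\Omega_{J_k}\rightarrow A_k$, and $f(s)$ denotes $(f_k(s_{J_k}))_{k\in K}$. A \emph{utility} is a bounded measurable function $u:\Omega_J\times A\rightarrow\mathbb{R}$. Define
\begin{equation}\label{eq:values}
V(u)=\sup_{\text{measurable rules } f}\int u(s,f(s))\,d\lambda,\qquad
\Vhat(u)=\sup_{\text{all rules } f}\int_* u(s,f(s))\,d\lambda
\end{equation}
where the lower integral $\int_*h\,d\lambda$ is the supremum of $\int g\,d\lambda$ over bounded measurable $g\leq h$. The lower integral credits a rule only with what it guarantees. If the rule is used on i.i.d. states, the $\liminf$ of its time average utility is almost surely at least this number. Clearly $V(u)\leq\Vhat(u)$.

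A \emph{$\beta$-cycle} in a family of subsets of $J$ is a list of $n\geq3$ distinct points $j_1,\ldots,j_n$ such that, for each $i$ modulo $n$, some member of the family meets $\{j_1,\ldots,j_n\}$ in exactly $\{j_i,j_{i+1}\}$. A family with no $\beta$-cycle is \emph{$\beta$-acyclic}. Consider two conditions:
\begin{itemize}
\item[(C1)] The family $(J_k)_{k\in K}$ is $\beta$-acyclic.
\item[(C2)] The sets $J_k$ for which $A_k$ is uncountable are nested, that is, totally ordered by inclusion.
\end{itemize}
The main result (Corollary \ref{cor:main}) is that, when every $A_k$ is infinite,
\begin{equation}\label{eq:main}
\Vhat(u)=V(u)\mbox{ for all source spaces and all utilities}\iff\mbox{(C1) and (C2) hold.}
\end{equation}
When a condition fails the gap can be almost total: a $\{0,1\}$-valued utility can equal $1$ surely under some rule, while $V(u)\leq\epsilon$. When every $A_k$ is finite there is never a gap. Three sizes of action space therefore give three different answers:
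\begin{center}
\begin{tabular}{l|l}
Every $A_k$ is & Families $(J_k)_{k\in K}$ that never have a gap\\ \hline
finite & all families\\
countably infinite & exactly the $\beta$-acyclic families\\
uncountable & exactly the nested families
\end{tabular}
\end{center}
For example, users with integer actions gain nothing from nonmeasurability if the sources lie on a line and each user observes an interval of them. They can gain if three or more sources lie on a ring and there is one user for each adjacent pair.

The counter-examples for \eqref{eq:main} need only the usual axioms of set theory (ZFC). Their states lie in a subset of $[0,1]$ that need not be Borel. Under the continuum hypothesis this subset can be $[0,1]$ itself. However, it is also consistent with ZFC that no system with Borel source spaces has a gap (Proposition \ref{prop:borel}).

\subsection{Applications to opportunistic scheduling}

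Suppose fresh states are drawn on every time slot, and the states and actions determine a bounded vector of transmission rates. Each user knows the entire past but only its own part of the present. Measurable policies achieve a compact convex region $\Lambda$ of time average rates.

For one user who sees the whole state, Proposition 3 of \cite{neely} shows that time averages of causal measurable policies approach this region. Section V-A of \cite{neely} gives a nonmeasurable policy that does better than all measurable ones. In that example the system is itself nonmeasurable, because its set of feasible state-action pairs violates Assumption 2 of \cite{neely}. This leaves open whether such behavior can occur in a measurable system.

Section \ref{sec:scheduling} shows that it cannot occur if (C1) and (C2) hold, which covers every single-user system. It also cannot occur if actions lie in compact metric spaces and rates are continuous in the actions. In these cases no causal policy, measurable or not, has a time average that converges to a point outside $\Lambda$ on an event of positive probability. Section \ref{sec:examples} shows that it can occur with two users who have real actions, and with three users who have integer actions.

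\subsection{Related work}

Distributed scheduling with finite state and action sets is treated in \cite{neely-distributed}. Work on team problems with general spaces, such as \cite{yuksel-saldi}, includes measurability in the definition of a policy. For a single decision maker, comparison of measurable and nonmeasurable strategies is a classical topic in gambling theory and dynamic programming \cite{strauch}\cite{bfo}\cite{bertsekas-shreve}. When all the sets $J_k$ are nested, our positive result reduces to the backward induction used there. The new step removes a source from a system whose information is not nested.

Hat guessing games are a known setting in which nonmeasurable strategies help \cite{hardin-taylor}. Eldredge \cite{eldredge} proves a gap between measurable and arbitrary strategies for infinitely many players with two actions each. Thus our result on finite action spaces does not extend to infinitely many users and sources. Simon \cite{simon} uses dependent signals to build a Bayesian game that has equilibria but no measurable ones.

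The two-user example of Section \ref{sec:two} is a restatement of Sierpi\'nski's well-ordering argument, in the guessing form used by Freiling \cite{freiling}. The cycle example of Section \ref{sec:cycle} adapts the idea behind the decompositions of Sierpi\'nski \cite{sierpinski} and Kuratowski \cite{kuratowski}. It replaces finite lists of points by finite unions of rational intervals, so that countably many actions suffice.

Random reals were used to obtain consistent regularity properties of nonmeasurable functions by Friedman \cite{friedman} and Carlson \cite{carlson}. Shipman \cite{shipman} uses an increasing chain of cardinals to show that those iterated integrals of a nonnegative function of $n$ variables that exist are consistently equal. Farah and Magidor \cite{farah-magidor} show that existence of Pitowsky's nonmeasurable spin models is independent of ZFC. Section \ref{sec:borel} uses random reals and Kuratowski's free set argument for a different conclusion, namely a measurable rule with the same observation sets as a given arbitrary rule.

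The notion of $\beta$-acyclicity comes from database theory \cite{fagin}. Its characterization by repeated removal of vertices is due to Brouwer and Kolen \cite{brouwer-kolen} and is developed further in \cite{brault-baron}. Its role in \eqref{eq:main} appears to be new.

\section{Preliminaries}

\subsection{Terminology}

A \emph{Borel space} is a nonempty measurable space that is isomorphic to a Borel subset of $[0,1]$. Any two uncountable Borel spaces are isomorphic. Products carry the product sigma algebra, and an empty product is a single point. ``Countable'' includes finite. Write $\mathfrak{c}=2^{\aleph_0}$.

Let $\mu$ be a Borel probability measure on $[0,1]$. A set $T\subseteq[0,1]$ is \emph{thick} for $\mu$ if it meets every Borel set of positive measure. An inequality between universally measurable functions that holds on a thick set holds $\mu$-almost everywhere.

A real function $w$ on a Borel space is \emph{upper semianalytic} if $\{w>c\}$ is analytic for all $c\in\mathbb{R}$. Borel functions have this property.

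\subsection{Standard results}

\begin{lem}\label{lem:rep}
Let $F$ be a measurable function from a countable product $\times_i\Omega_i$ of measurable spaces to a Borel space. There are measurable functions $\theta_i:\Omega_i\rightarrow[0,1]$ and a Borel function $h$ such that $F(\omega)=h((\theta_i(\omega_i))_i)$ for all $\omega$. [See Corollary 1 in \cite{neely}.]
\end{lem}

\begin{lem}\label{lem:usa}
Let $X,Y$ be Borel spaces and let $w:X\times Y\rightarrow\mathbb{R}$ be bounded and upper semianalytic. Then [see Lemma 7.30 and Propositions 7.47, 7.48, 7.50 in \cite{bertsekas-shreve}]:
\begin{itemize}
\item $w$ is universally measurable, and $w\circ h$ is upper semianalytic for every Borel map $h$ into $X\times Y$.
\item $\sup_y w(x,y)$ and $\int w(x,y)\mu(dy)$ are upper semianalytic in $x$, for every probability measure $\mu$ on $Y$.
\item For each $\epsilon>0$ there is a universally measurable $\psi:X\rightarrow Y$ with $w(x,\psi(x))\geq\sup_yw(x,y)-\epsilon$ for all $x$.
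\end{itemize}
\end{lem}

The next lemma is a form of Bierlein's theorem on extending a measure to a countable partition \cite{bierlein}. The one after it is a form of the nest point theorem \cite{brouwer-kolen}\cite{brault-baron}. Proofs are included for the exact versions needed here.

\begin{lem}\label{lem:thick}
Let $G$ be thick for $\mu$, let $Y$ be countable, and let $h:G\rightarrow Y$ be any function. There is a Borel function $\psi:[0,1]\rightarrow Y$ such that $\{x\in G:h(x)=\psi(x)\}$ is thick for $\mu$.
\end{lem}

\begin{proof}
Enumerate $Y$. For each $y\in Y$ let $H_y$ be a Borel superset of $h^{-1}(y)$ of least possible measure. The union of these sets contains $G$, so it has measure $1$. Let $\psi(x)$ be the first $y$ with $x\in H_y$, or a fixed value if there is none. If $B$ is a Borel set of positive measure, then $B\cap H_y\cap\{\psi=y\}$ has positive measure for some $y$. By minimality of $\mu(H_y)$ this set meets $h^{-1}(y)$. So $B$ contains a point of $G$ at which $h=\psi$.
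\end{proof}

\begin{lem}\label{lem:nest}
Let $\script{E}$ be a $\beta$-acyclic family of subsets of a finite set $J$. If $E\in\script{E}\cup\{\emptyset\}$ and $E\neq J$, there is a point $v\in J\setminus E$ such that the members of $\script{E}$ that contain $v$ are nested.
\end{lem}

\begin{proof}
Use induction on $|J|$. We may add $\emptyset$ to $\script{E}$, remove $J$ from $\script{E}$, and then enlarge $E$ to a maximal member. If every member lies in $E$, any $v\notin E$ works. Otherwise form a graph on the members not contained in $E$, joining two of them if they share a point outside $E$. Let $\script{D}$ be a connected component. Choose $F\in\script{D}$ for which $M=F\cap E$ is maximal under inclusion.

We claim $F'\cap E\subseteq M$ for all $F'\in\script{D}$. If not, take a shortest path $F=F_0,\ldots,F_n$ to a member that violates this, and take $y\in(F_n\cap E)\setminus M$. Maximality of $M$ gives $x\in M\setminus F_n$. Let $i<n$ be the last index with $x\in F_i$, and choose $c_l\in(F_l\cap F_{l+1})\setminus E$ for $i\leq l<n$. Since the path is shortest, the only sets on it that contain $c_l$ are $F_l$ and $F_{l+1}$, and the only one that contains $y$ is $F_n$. The members $F_i,\ldots,F_n,E$ then make $x,c_i,\ldots,c_{n-1},y$ a $\beta$-cycle. This contradiction proves the claim.

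Let $J'$ be the union of the members of $\script{D}$. By the claim, $E\cap J'=M$. We have $M\neq E$, since otherwise $F$ would strictly contain the maximal member $E$. Thus $|J'|<|J|$. Also $M\neq J'$, since $F\not\subseteq E$. Apply the induction hypothesis to $M$ and the $\beta$-acyclic family $\{F'\cap J':F'\in\script{E}\}$ to obtain $v\in J'\setminus E$. Every member of $\script{E}$ that contains $v$ belongs to $\script{D}$, and so equals its intersection with $J'$. Hence these members are nested.
\end{proof}

\section{Replacing arbitrary rules by measurable rules}

Throughout this section the source spaces $(\Omega_j,\script{F}_j,\lambda_j)$ are arbitrary.

\begin{prop}\label{prop:nogap}
Let $u$ be a utility. Then $\Vhat(u)=V(u)$ in each of the following cases.

a) Conditions (C1) and (C2) hold.

b) Every $A_k$ is a compact metric space and $u(s,\cdot)$ is continuous for each $s$. This includes all utilities when every $A_k$ is finite.
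\end{prop}

Part (a) is proved by removing users and sources one at a time. A user who sees every source is removed by maximizing over its action. A source whose observers have nested observation sets and countably many actions is removed by letting each observer announce a function of that source. Up to a small error these functions come from a countable list, so the observers still have countably many actions. The next lemma is stated so that its hypotheses survive both operations.

\begin{lem}\label{lem:induction}
Suppose (C1) and (C2) hold. For each $j\in J$ let $T_j$ be thick for a Borel probability measure $\mu_j$ on $[0,1]$. Write $T_I=\times_{j\in I}T_j$ and $\mu=\otimes_{j\in J}\mu_j$. Let $u:[0,1]^J\times A\rightarrow\mathbb{R}$ be bounded and upper semianalytic, and let $g:[0,1]^J\rightarrow\mathbb{R}$ be bounded and Borel. Suppose some functions $f_k:T_{J_k}\rightarrow A_k$ satisfy
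\begin{equation}\label{eq:minorant}
g(s)\leq u(s,f(s))\quad\forall s\in T_J
\end{equation}
Then for each $\epsilon>0$ there are Borel functions $\phi_k:[0,1]^{J_k}\rightarrow A_k$ such that
\[
\int u(s,\phi(s))\,d\mu\geq\int g\,d\mu-\epsilon
\]
\end{lem}

\begin{proof}
Use induction on $|J|+|K|$, allowing either set to be empty. If $J=\emptyset$ take $\phi=f$. Now assume $J\neq\emptyset$.

\emph{Case 1: Some user $k$ has $J_k=J$.} Write $b$ for the action of this user and $a$ for the other actions. Define $u'(s,a)=\sup_bu(s,a,b)$, which is upper semianalytic by Lemma \ref{lem:usa}. The system without user $k$ satisfies (C1), (C2), and \eqref{eq:minorant} with $u'$ in place of $u$. So the other users have a Borel rule $\phi'$ with $\int u'(s,\phi'(s))d\mu\geq\int g\,d\mu-\epsilon/2$. By Lemma \ref{lem:usa} there is a universally measurable $\psi$ such that
\[
u(s,\phi'(s),\psi(s))\geq u'(s,\phi'(s))-\epsilon/2\quad\forall s\in[0,1]^J
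\]
Complete $\phi'$ by a Borel function $\phi_k$ that equals $\psi$ almost everywhere.

\emph{Case 2: No user has $J_k=J$.} By (C2) there is a largest set $E$ among the $J_k$ with $A_k$ uncountable. Put $E=\emptyset$ if there are no such sets. Lemma \ref{lem:nest} gives a source $v\notin E$ whose observers can be labeled $1,\ldots,n$, possibly with $n=0$, so that
\begin{equation}\label{eq:chain}
J_1\subseteq J_2\subseteq\cdots\subseteq J_n
\end{equation}
The sets $A_1,\ldots,A_n$ are countable because $v\notin E$. Put $J'=J\setminus\{v\}$ and $J_k'=J_k\setminus\{v\}$. Write $s=(x,y)$ with $x=s_v$ and $y=s_{J'}$. Let $f_{\mathrm{rest}}(y)$ be the actions of the users who do not observe $v$.

For each $i\leq n$, each $\mu_v$-thick set $G$, and each $h:G\rightarrow A_i$, fix once and for all a Borel function $\Psi_i(G,h)$ as in Lemma \ref{lem:thick}. For $y\in T_{J'}$ put $G_0^y=T_v$, and for $i=1,\ldots,n$ define
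\begin{align*}
\psi_i^y&=\Psi_i\big(G_{i-1}^y,\ f_i(\cdot,y_{J_i'})|_{G_{i-1}^y}\big)\\
G_i^y&=\{x\in G_{i-1}^y: f_i(x,y_{J_i'})=\psi_i^y(x)\}
\end{align*}
Each $G_i^y$ is thick. By \eqref{eq:chain} and induction on $i$, both $\psi_i^y$ and $G_i^y$ depend on $y$ only through $y_{J_i'}$. So user $i$ can determine $\psi_i^y$ from its own observations.

For $x\in G_n^y$, inequality \eqref{eq:minorant} reads
\begin{equation}\label{eq:section}
g(x,y)\leq u\big(x,y,\psi_1^y(x),\ldots,\psi_n^y(x),f_{\mathrm{rest}}(y)\big)
\end{equation}
For fixed $y$ both sides are universally measurable in $x$. Since $G_n^y$ is thick, \eqref{eq:section} holds for $\mu_v$-almost all $x\in[0,1]$.

Let $B=\sup|u|$ and choose $\delta>0$ with $2nB\delta\leq\epsilon/2$. Let $D_i$ be the set of functions $[0,1]\rightarrow A_i$ that take finitely many values and whose level sets belong to the algebra generated by rational intervals. This set is countable. Every Borel function $[0,1]\rightarrow A_i$ agrees with some member of $D_i$ outside a set of $\mu_v$-measure at most $\delta$. Choose such an approximation $f_i'(y_{J_i'})\in D_i$ to $\psi_i^y$. For all other users put $f_k'=f_k$.

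Consider the system with sources $J'$ and observation sets $J_k'$, in which user $i\leq n$ has action space $D_i$. Define
\begin{align*}
u'(y,d_1,\ldots,d_n,a)&=\int u(x,y,d_1(x),\ldots,d_n(x),a)\,\mu_v(dx)\\
g'(y)&=\int g(x,y)\,\mu_v(dx)-\epsilon/2
\end{align*}
The function $u'$ is bounded and upper semianalytic by Lemma \ref{lem:usa}. Integrate \eqref{eq:section} over $x$. Replacing the functions $\psi_i^y$ by their approximations changes the right side by at most $2nB\delta$, so
\[
g'(y)\leq u'(y,f'(y))\quad\forall y\in T_{J'}
\]
Condition (C1) persists because deleting a source creates no $\beta$-cycle. Condition (C2) persists because the users with uncountably many actions, and their observation sets, are unchanged.

The induction hypothesis gives a Borel rule $\phi'$ for this system whose expected utility is at least $\int g'-\epsilon/2=\int g\,d\mu-\epsilon$. For $i\leq n$ let $\phi_i(x,y_{J_i'})$ be the value at $x$ of the function $\phi_i'(y_{J_i'})\in D_i$. This is Borel because $D_i$ is countable. Put $\phi_k=\phi_k'$ for the other users. By Fubini's theorem, $\phi$ has the same expected utility under $u$ as $\phi'$ has under $u'$.
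\end{proof}

\begin{proof} (Part (a) of Proposition \ref{prop:nogap})
Fix a rule $f$ and a bounded measurable $g$ with $g(s)\leq u(s,f(s))$ on $\Omega_J$. It suffices to show $V(u)\geq\int g\,d\lambda$. Apply Lemma \ref{lem:rep} to the bounded map $(s,a)\mapsto(u(s,a),g(s))$, treating $A$ as one more factor. This gives measurable functions $\theta_j:\Omega_j\rightarrow[0,1]$ and bounded Borel functions $\tilde u,\tilde g$ such that, with $\theta(s)=(\theta_j(s_j))_{j\in J}$,
\[
u(s,a)=\tilde u(\theta(s),a),\qquad g(s)=\tilde g(\theta(s))
\]
Let $\mu_j$ be the distribution of $\theta_j$. The range $T_j=\theta_j(\Omega_j)$ is thick for $\mu_j$. Choose any right inverse $\sigma_j:T_j\rightarrow\Omega_j$ of $\theta_j$. The functions $\tilde f_k(z)=f_k((\sigma_j(z_j))_{j\in J_k})$ satisfy \eqref{eq:minorant} for $\tilde u$ and $\tilde g$. Let $\phi$ be given by Lemma \ref{lem:induction}. Then $\phi\circ\theta$ is a measurable rule for the original system, with expected utility at least $\int g\,d\lambda-\epsilon$.
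\end{proof}

\begin{proof} (Part (b) of Proposition \ref{prop:nogap})
Fix $f$ and $g$ as in part (a), and fix $\delta>0$. The map $s\mapsto u(s,\cdot)$ into the separable Banach space of continuous functions on $A$ is bounded and measurable. So it is an $L^1$ limit of simple functions built from measurable rectangles. Hence there are finite measurable partitions $\script{P}_j$ of $\Omega_j$, and a function $u'(s,a)$ that is continuous in $a$ and constant in $s$ on each product cell, such that
\[
e(s)=\max_{a\in A}|u(s,a)-u'(s,a)|\quad\mbox{satisfies}\quad\int e\,d\lambda\leq\delta
\]
By merging null cells into other cells we may assume all cells have positive measure.

For each $j$ and each $Q\in\script{P}_j$, independently draw a representative point of $Q$ with distribution $\lambda_j(\cdot\,|\,Q)$. Let $\rho(s)$ be obtained by replacing each $s_j$ with the representative of its cell. For fixed $s$, the distribution of $\rho(s)$ is $\lambda$ conditioned on the product cell of $s$. So the finite sum $\int(g-e)(\rho(s))\,d\lambda$ has mean $\int(g-e)\,d\lambda$. Fix representatives for which the sum is at least its mean.

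Define $\phi(s)=f(\rho(s))$. Its $k$th component depends only on the cells of the coordinates in $J_k$, so $\phi$ is a measurable rule. Since $u'(s,\cdot)=u'(\rho(s),\cdot)$,
\[
u(s,\phi(s))\geq u\big(\rho(s),f(\rho(s))\big)-e(\rho(s))-e(s)\geq(g-e)(\rho(s))-e(s)
\]
Integration gives $V(u)\geq\int g\,d\lambda-2\delta$.
\end{proof}

\section{Distributed opportunistic scheduling}\label{sec:scheduling}

Use the product probability space $[0,1]\times\Omega_J^{\mathbb{N}}$. Its coordinates are a uniform variable $R$, which provides shared randomness, and i.i.d. state vectors $S(1),S(2),\ldots$ with distribution $\lambda$. A \emph{causal policy} chooses actions
\begin{equation}\label{eq:policy}
X_k(t)=f_{k,t}\big(R,S(1),\ldots,S(t-1),S_{J_k}(t)\big)
\end{equation}
where the functions $f_{k,t}$ are arbitrary. Fix a bounded measurable rate function $r:\Omega_J\times A\rightarrow\mathbb{R}^m$ and define
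\[
\overline r(t)=\frac1t\sum_{i=1}^tr(S(i),X(i))
\]
Let $\Lambda$ be the closed convex hull of the vectors $\int r(s,f(s))d\lambda$ over all measurable rules $f$. It is compact, and
\begin{equation}\label{eq:support}
\max_{w\in\Lambda}\gamma^\top w=V(\gamma^\top r)\quad\forall\gamma\in\mathbb{R}^m
\end{equation}
By time sharing and the law of large numbers, each point of $\Lambda$ is the almost sure limit of $\overline r(t)$ under a measurable policy.

The model covers constraints $X_k(t)\in C_k(S_{J_k}(t))$ that have a measurable graph and a measurable choice function, as in Assumptions 1--2 of \cite{neely}. One simply defines $r$ so that an infeasible action is replaced by the value of the choice function.

\begin{prop}\label{prop:time}
a) Suppose $\Vhat(\gamma^\top r)=V(\gamma^\top r)$ for all $\gamma\in\mathbb{R}^m$. Then under every causal policy the set of outcomes for which
\begin{equation}\label{eq:converge}
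\lim_{t\rightarrow\infty}\dist(\overline r(t),\Lambda)=0
\end{equation}
has outer probability $1$. That is, it meets every event of positive probability.

b) Otherwise there is a rule which, when used on every slot, gives $\liminf_{t\rightarrow\infty}\dist(\overline r(t),\Lambda)>0$ on an event of probability $1$.
\end{prop}

For a measurable policy the set in part (a) is an event, and the conclusion is almost sure convergence as in \cite{neely}. For a general policy, martingale limit theorems are unavailable. The proof instead builds a suitable outcome one slot at a time, using the quadratic drift bound from Blackwell's approachability theorem \cite{blackwell}.

\begin{proof}
To prove (a), fix a policy and an event $E$ of positive probability. Fix a value of $R$ for which the section of $E$ has positive probability. We can then regard the policy as deterministic and $E$ as a subset of $\Omega_J^{\mathbb{N}}$. By Lemma \ref{lem:rep},
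\[
E=\{(s(t))_{t\geq1}:(\theta_t(s(t)))_{t\geq 1}\in H\}
\]
for some measurable functions $\theta_t$ and a Borel set $H\subseteq[0,1]^{\mathbb{N}}$. By inner regularity we may shrink $H$ to a compact set while keeping $P[E]>0$. Then a sequence belongs to $E$ whenever each of its initial segments extends to a member of $E$.

For a history $s(1),\ldots,s(t)$, let $p_t$ be the probability of the corresponding section of $E$. For every such history, Fubini's theorem shows that $p_{t+1}$ is a measurable function of $s(t+1)$ with integral $p_t$.

Let $B$ bound $\|r\|$. Let $Z_t$ be the sum of the first $t$ rate vectors and put $\Delta_t=\dist(Z_t,t\Lambda)$, so that $\Delta_0=0$. Fix a history of length $t$. Let $y$ be the point of $t\Lambda$ nearest to $Z_t$, put $\gamma=Z_t-y$, and let $w\in\Lambda$ attain the maximum in \eqref{eq:support}. On the next slot the policy applies some rule $f$ to the new state $s$. Since $y+w\in(t+1)\Lambda$,
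\begin{align*}
\Delta_{t+1}^2&\leq\|\gamma+r(s,f(s))-w\|^2\\
&\leq\Delta_t^2+2\big(\gamma^\top r(s,f(s))-V(\gamma^\top r)\big)+4B^2
\end{align*}
Taking the lower integral over $s$ and using the hypothesis gives $\int_*\Delta_{t+1}^2d\lambda\leq\Delta_t^2+4B^2$. Therefore the nonnegative quantities
\[
L_t=\frac{\Delta_t^2}{(t+1)^{3/2}}+4B^2\sum_{i=t+2}^{\infty}i^{-3/2}
\]
satisfy $\int_*L_{t+1}\,d\lambda\leq L_t$ after every history.

Choose $\eta>0$ with $\eta L_0<p_0$. Suppose a history satisfies $\eta L_t<p_t$. Then some next state gives $\eta L_{t+1}<p_{t+1}$, since otherwise
\[
p_t=\int p_{t+1}\,d\lambda\leq\eta\int_*L_{t+1}\,d\lambda\leq\eta L_t
\]
We obtain an infinite sequence of states along which $0\leq\eta L_t<p_t\leq1$ for all $t$. Since every $p_t$ is positive, the sequence belongs to $E$. Along it,
\[
\dist(\overline r(t),\Lambda)=\frac{\Delta_t}{t}\leq\frac{(t+1)^{3/4}}{t\sqrt\eta}\rightarrow0
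\]

To prove (b), choose $\gamma$, a rule $f$, and a bounded measurable $g\leq\gamma^\top r(\cdot,f(\cdot))$ with $\int g\,d\lambda>V(\gamma^\top r)$. The law of large numbers for $g(S(t))$ gives $\liminf_t\gamma^\top\overline r(t)>V(\gamma^\top r)$ on an event of probability $1$. Now use \eqref{eq:support}.
\end{proof}

Propositions \ref{prop:nogap} and \ref{prop:time} together give the following capacity theorem.

\begin{cor}\label{cor:capacity}
Suppose either that (C1) and (C2) hold, or that the action spaces are compact metric spaces and $r$ is continuous in the actions. Then every causal policy satisfies \eqref{eq:converge} with outer probability $1$. In particular, if $\overline r(t)\rightarrow x$ on an event of positive probability, then $x\in\Lambda$.
\end{cor}

\section{Counter-examples}\label{sec:examples}

All sources in this section have the same state space, constructed next. ``Null'' and ``thick'' refer to Lebesgue measure.

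Let $T_0\subseteq[0,1]$ be a non-null set of least possible cardinality $\kappa$. Put $T=(T_0+\mathbb{Q})\cap[0,1]$, so that $|T|=\kappa$. If $B\subseteq[0,1]$ is a Borel set of positive measure, then $B+\mathbb{Q}$ has null complement and so meets $T_0$. Hence $T$ is thick. Give $T$ the sigma algebra of all sets $B\cap T$ with $B\subseteq[0,1]$ Borel, and assign to $B\cap T$ the Lebesgue measure of $B$. Thickness makes this a well defined probability measure.

Fix a well-ordering $\preceq$ of $T$ of order type $\kappa$. Every set
\[
P_x=\{y\in T:y\preceq x\}\qquad(x\in T)
\]
has cardinality less than $\kappa$ and is therefore null. The well-ordering is used only by the rules below. The utilities are restrictions of explicit Borel functions.

\subsection{Two users with uncountably many actions}\label{sec:two}

Suppose (C2) fails. Then there are users $k,l$ with uncountable action spaces, and sources $i\in J_k\setminus J_l$ and $j\in J_l\setminus J_k$.

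Let $\script{A}$ be the uncountable Borel space of sequences of open intervals with rational endpoints and finite total length. For $a\in\script{A}$ let $N(a)$ be the set of points that lie in infinitely many of these intervals. Each $N(a)$ is null, every null set lies in some $N(a)$, and the relation $x\in N(a)$ is Borel. Identify $A_k$ and $A_l$ with $\script{A}$. Let $u(s,a)=1$ if
\[
s_j\in N(a_k)\quad\mbox{or}\quad s_i\in N(a_l)
\]
and let $u(s,a)=0$ otherwise.

Under a measurable rule each user names a null set without seeing the state it is meant to contain. Fubini's theorem gives $V(u)=0$. Now let user $k$ choose $a_k$ with $N(a_k)\supseteq P_{s_i}$, and let user $l$ choose $a_l$ with $N(a_l)\supseteq P_{s_j}$. Either $s_j\preceq s_i$ or $s_i\preceq s_j$, so this rule has utility $1$ for every $s$.

\subsection{A cycle of users with countably many actions}\label{sec:cycle}

Suppose there is a $\beta$-cycle whose users have infinite action spaces. Label its sources and users by $1,\ldots,n$ modulo $n$, so that $J_i\cap\{1,\ldots,n\}=\{i,i+1\}$.

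Fix $\delta>0$. Let $\script{U}$ be the countable collection of finite unions of rational open intervals with total length at most $\delta$. Every infinite Borel space maps measurably onto $\script{U}$, so we may interpret the action of user $i$ as a set $U_i\in\script{U}$. Let the utility be $1$ if
\begin{equation}\label{eq:win}
s_{i-1}\in U_i\ \mbox{ or }\ s_{i+2}\in U_i\quad\mbox{for some } i\in\{1,\ldots,n\}
\end{equation}
and $0$ otherwise. Since $n\geq3$, user $i$ observes neither $s_{i-1}$ nor $s_{i+2}$. Fubini's theorem and the union bound give $V(u)\leq2n\delta$.

We now construct a rule that always satisfies \eqref{eq:win}. For each $x\in T$ choose rational open intervals $I_1^x,I_2^x,\ldots$ that cover $P_x$ and have total length at most $\delta$. For $y\preceq x$ let $q$ be the first index with $y\in I_q^x$, and define
\[
U(x,y)=I_1^x\cup\cdots\cup I_q^x\in\script{U}
\]
User $i$ sorts its two states $s_i,s_{i+1}$ as $y\preceq x$ and chooses $U(x,y)$.

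Fix $s$, and choose $i$ so that $x=s_i$ is a $\preceq$-largest state on the cycle. Then
\[
U_{i-1}=U(x,s_{i-1})\ni s_{i-1},\qquad U_i=U(x,s_{i+1})\ni s_{i+1}
\]
Both sets are unions of initial segments of the same list of intervals, so one contains the other. If $U_{i-1}\subseteq U_i$ then $s_{i-1}\in U_i$. If $U_i\subseteq U_{i-1}$ then $s_{i+1}\in U_{i-1}$. In both cases \eqref{eq:win} holds.

These two examples and Proposition \ref{prop:nogap}a prove the main result.

\begin{cor}\label{cor:main}
Fix $(J_k)_{k\in K}$ and infinite Borel spaces $(A_k)_{k\in K}$. Then $\Vhat(u)=V(u)$ for all source spaces and all utilities if and only if (C1) and (C2) hold. If either condition fails, then for each $\epsilon>0$ there are source spaces, a $\{0,1\}$-valued utility $u$, and a rule $f$ such that $V(u)\leq\epsilon$ and $u(s,f(s))=1$ for all $s$.
\end{cor}

Taking $r=u$ gives a scheduling system with $\Lambda\subseteq[0,\epsilon]$ in which a nonmeasurable policy surely transmits at rate $1$ on every slot.

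\subsection{Mixing finite and infinite action spaces}\label{sec:mixed}

One might expect from Proposition \ref{prop:nogap}b that users with finitely many actions can be ignored when checking (C1). The next example has a gap even though one user has countably many actions and all others have two.

Take the example of Section \ref{sec:cycle} with $n=3$, and add a source $0$. Assign distinct Rademacher functions $\chi_U:[0,1]\rightarrow\{-1,1\}$ to the sets $U\in\script{U}$. These functions are orthonormal on $T$. A new user observes $(s_1,s_2,s_3)$ and announces $(U_1,U_2,U_3)\in\script{U}^3$. User $i\in\{1,2,3\}$ now observes $(s_0,s_i,s_{i+1})$ and chooses only a sign $b_i$. Indices remain cyclic in $\{1,2,3\}$. The utility is $1$ if \eqref{eq:win} holds and $b_i=\chi_{U_i}(s_0)$ for all $i$, and is $0$ otherwise. If all users compute the sets $U_i$ as in Section \ref{sec:cycle}, the utility is always $1$.

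Consider a measurable rule. For fixed $(s_i,s_{i+1})$, Bessel's inequality shows that at most four sets $U$ satisfy $\int b_i\chi_U\,d\lambda_0\geq1/2$. Let $W_i$ be their union, which has length at most $4\delta$. With probability at least $1-12\delta$, the triple $(s_1,s_2,s_3)$ satisfies $s_{i+2}\notin W_i$ for all $i$. For such a triple, an announcement that satisfies \eqref{eq:win} includes some $U_i$ with $\int b_i\chi_{U_i}\,d\lambda_0<1/2$. The sign $b_i$ is then correct with conditional probability less than $3/4$. Hence $V(u)\leq3/4+12\delta$, which is less than $1$ for small $\delta$.

\section{Borel state spaces}\label{sec:borel}

For $n\geq2$ let $\mathsf{P}_n$ be the following statement: $\Vhat(u)=V(u)$ for every system with at most $n$ sources in which every $\Omega_j$ is a Borel space. Here the observation sets, the Borel action spaces, and the utility are unrestricted.

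\begin{prop}\label{prop:borel}
a) Suppose every set of reals of cardinality less than $\mathfrak{c}$ is null, as holds under the continuum hypothesis or Martin's axiom. Then Corollary \ref{cor:main} remains true when all states are required to be uniform on $[0,1]$ with its Borel sigma algebra.

b) $\mathsf{P}_n$ implies $\mathfrak{c}\geq\aleph_n$.

c) $\mathsf{P}_n$ holds in any model obtained by adding $\kappa\geq\aleph_n$ random reals to a model of ZFC.
\end{prop}

Part (c) refers to forcing over a model $M$ with the measure algebra of $[0,1]^\kappa$. A condition is a set of positive measure that depends on countably many coordinates. Write $\xi=(\xi_\alpha)_{\alpha<\kappa}$ for the generic sequence. We use these standard facts \cite{kunen}:
\begin{itemize}
\item[(F1)] Cardinals are preserved. Every real of $M[\xi]$ lies in $M[\xi_I]$ for some countable $I\subseteq\kappa$ in $M$. The model $M[\xi]$ is obtained from $M[\xi_I]$ by adding the random reals indexed by $\kappa\setminus I$.
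\item[(F2)] If a condition $p$ forces $\dot x\in[0,1]$, then $M$ contains a countable $I$ and a Borel function $F:[0,1]^I\rightarrow[0,1]$ such that $p$ forces $\dot x=F(\xi_I)$.
\item[(F3)] If $I$ is countable, $H\subseteq[0,1]^I$ is a Borel set coded in $M$, and $p$ forces $\xi_I\in H$, then $x_I\in H$ for almost all $x\in p$.
\end{itemize}

\begin{proof}
For (a), take $T_0=[0,1]$ in Section \ref{sec:examples}.

For (b), suppose $\mathfrak{c}<\aleph_n$. Kuratowski's theorem \cite{kuratowski} then gives maps $C_1,\ldots,C_n$ from $[0,1]^{n-1}$ to the countable subsets of $[0,1]$ such that every $s\in[0,1]^n$ satisfies $s_j\in C_j((s_i)_{i\neq j})$ for some $j$. Take $n$ uniform sources and $n$ users. User $j$ observes every source except $j$ and chooses $a_j\in\script{A}$. The utility is the indicator that $s_j\in N(a_j)$ for some $j$. As in Section \ref{sec:two}, $V(u)=0$. Choosing $N(a_j)\supseteq C_j((s_i)_{i\neq j})$ shows $\Vhat(u)=1$.

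For (c), we first reduce to uniform states and actions in $[0,1]$. Choose Borel maps $q_j:[0,1]\rightarrow\Omega_j$ that carry Lebesgue measure to $\lambda_j$, and Borel surjections $\pi_k:[0,1]\rightarrow A_k$. Put $\tilde u(z,b)=u(q(z),\pi(b))$, with $q$ and $\pi$ acting coordinatewise. Rules and their measurable lower bounds pull back, so $\Vhat(u)\leq\Vhat(\tilde u)$.

Let $(W_j)_{j\in J}$ be independent uniform variables, independent of the states. The transfer theorem (Theorem 5.10 in \cite{kallenberg}) gives Borel maps $h_j$ such that $h_j(S_j,W_j)$ is uniform and $q_j(h_j(S_j,W_j))=S_j$ almost surely. So any measurable rule for $\tilde u$ can be simulated in the original system with the help of $(W_j)_{j\in J}$. Some fixed value of $(W_j)_{j\in J}$ does at least as well as the average. Thus $V(\tilde u)\leq V(u)$, and it suffices to treat $\tilde u$.

Now assume $\Omega_j=A_k=[0,1]$, with uniform states and $J=\{1,\ldots,n\}$. In $M[\xi]$, let $f$ be a rule and let $u,g$ be bounded Borel functions with
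\begin{equation}\label{eq:forced}
g(s)\leq u(s,f(s))\quad\forall s\in[0,1]^n
\end{equation}
By (F1) we may assume $u$ and $g$ are coded in $M$. Fix a name $\dot f$ and a condition $p$ forcing that $\dot f$ is a rule satisfying \eqref{eq:forced}. Let $I_0$ be a countable set of coordinates on which $p$ depends.

Work in $M$. For each $k$ and each $\tau\in\kappa^{J_k}$, fact (F2) gives a countable set $I_k(\tau)$ and a Borel function $F_{k,\tau}$ such that $p$ forces
\[
\dot f_k\big((\xi_{\tau_j})_{j\in J_k}\big)=F_{k,\tau}\big(\xi_{I_k(\tau)}\big)
\]
Choose ordinals $\alpha_n,\alpha_{n-1},\ldots,\alpha_1$ in this order. Take $\alpha_j\in\omega_j\setminus(\omega_{j-1}\cup I_0)$ outside every set $I_k(\tau)$ for which $j\notin J_k$ and the coordinates of $\tau$ satisfy
\[
\tau_i=\alpha_i\mbox{ for }i>j,\qquad\tau_i<\omega_{j-1}\mbox{ for }i<j
\]
This is possible because at most $\aleph_{j-1}$ ordinals are excluded. The chosen ordinals are distinct, and $\alpha_i<\omega_{j-1}$ whenever $i<j$. Writing $I_k=I_k(\alpha_{J_k})$ and $F_k=F_{k,\alpha_{J_k}}$, we conclude that
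\begin{equation}\label{eq:free}
\alpha_j\notin I_k\quad\mbox{whenever }j\notin J_k
\end{equation}

Apply \eqref{eq:forced} at $(\xi_{\alpha_1},\ldots,\xi_{\alpha_n})$. By (F3), almost every $x\in p$ satisfies
\begin{equation}\label{eq:ae}
g(s)\leq u\big(s,(F_k(x_{I_k}))_{k\in K}\big)\quad\mbox{where }s=(x_{\alpha_1},\ldots,x_{\alpha_n})
\end{equation}
Let $z$ list the coordinates of $x$ in the countable set $(I_0\cup\bigcup_kI_k)\setminus\{\alpha_1,\ldots,\alpha_n\}$. Membership in $p$ depends only on $z$, and $p$ has positive measure. By Fubini's theorem there is a value of $z$ for which \eqref{eq:ae} holds for almost all $s$. With this value fixed, \eqref{eq:free} shows that $F_k(x_{I_k})$ is a Borel function $\phi_k(s_{J_k})$.

Thus $\phi$ is a measurable rule with $g(s)\leq u(s,\phi(s))$ almost everywhere. A Borel set that is null in $M$ remains null when its code is interpreted in $M[\xi]$. So $V(u)\geq\int g\,d\lambda$ in $M[\xi]$, as required.
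\end{proof}

Assume ZFC is consistent. Fix infinite action spaces and observation sets that violate (C1) or (C2). By parts (a) and (c), ZFC does not decide whether some Borel utility has a gap when the states are uniform on $[0,1]$. This applies to the three-user problem that opens the paper.

The bound in part (b) is sharp, since adding $\aleph_n$ random reals to a model of the generalized continuum hypothesis gives $\mathfrak{c}=\aleph_n$. Adding $\aleph_{\omega+1}$ random reals instead makes every $\mathsf{P}_n$ true with $\mathfrak{c}=\aleph_{\omega+1}$. No smaller value is possible, by part (b) and K\"onig's theorem that $\mathfrak{c}\neq\aleph_\omega$.

\section{Conclusion}

For finitely many users, independent sources, and a bounded measurable utility, the cost of requiring measurable decisions depends on who observes what and on how many actions each user has. With finite action spaces there is no cost. With infinite action spaces, absence of a cost for all state spaces and utilities is equivalent to $\beta$-acyclicity of the observation sets, together with nesting of those that belong to users with uncountably many actions. In these cases the usual rate region also bounds nonmeasurable causal scheduling policies, in the sense of outer probability. For the remaining families with infinite action spaces there are gaps in ZFC, while existence of a gap on Borel state spaces is independent of ZFC. When finite and infinite action spaces occur together, (C1) and (C2) remain sufficient, and Section \ref{sec:mixed} shows that users with finitely many actions cannot be ignored. An exact condition for that case is not obtained here.

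\end{document}
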